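# The sample size cost of direct goodness-of-fit tests under normal measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study goodness-of-fit testing for a density observed with normal errors of known variance. The benchmark is continuous and positive, with Gaussian tails. The alternatives are separated from it in $L^2$ and lie in a Sobolev ball, or in a supersmooth ball of order $r<2$, with no condition on their tails. We determine the exact leading term of the logarithm of the sample size needed by the best test, and by five tests that involve no deconvolution. Higher criticism on the noisy data is optimal in this sense. The direct kernel, Kolmogorov–Smirnov and Anderson–Darling tests need the optimal sample size raised to an explicit power greater than one, and the Cramér–von Mises test needs a larger power. All five improve on the deconvolution kernel test with its usual tuning. On supersmooth balls, it follows that a test can be minimax for the direct problem without being minimax for the inverse one.

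**Keywords:** goodness-of-fit testing; deconvolution; higher criticism; Hermite functions

**AMS Subject Classifications:** 62G10; 62G20

## 1. Introduction

Suppose that we observe
$$Y_i=X_i+\epsilon_i,\qquad i=1,\dots,n,$$
where all variables on the right are independent, the $X_i$ have an unknown density $f$, and the $\epsilon_i$ have the $N(0,\sigma^2)$ density $g$, with $\sigma$ known. We wish to test whether $f$ equals a benchmark $f_0$. An *inverse* procedure estimates $\|f-f_0\|$ by deconvolution. A *direct* procedure simply compares the sample with $f_0*g$.

Butucea (2007) obtained the minimax rates for this problem, with lower bounds valid when $f_0(x)\ge c/(1+x^2)$. The comparison of the two strategies goes back to Holzmann, Bissantz, and Munk (2007) and Laurent, Loubes, and Marteau (2011). Starting from Butucea's rates, Loubes and Marteau (2013) concluded that tests which are minimax for the direct problem remain minimax for the inverse one. For white noise and sequence models, see also Marteau and Mathé (2014), and Schluttenhofer and Johannes (2020), who note that a direct test is not always optimal.

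With normal errors, however, rate optimality says little about the amount of data required. On a Sobolev ball the rate is a power of $\log n$, so a minimax test stays minimax if it discards all but $n^{1/100}$ observations. We therefore ask: *how many observations does one lose, or gain, by skipping the deconvolution?*

We answer this for continuous positive benchmarks with $\log f_0(x)\sim -x^2/(2\tau^2)$, on Sobolev balls and on supersmooth balls of order $r<2$. Normal densities and finite normal mixtures are examples. For $\theta<1$, put
$$\kappa_\theta=\Big(\frac1{\sigma^2}+\frac1{\tau^2}\Big)\frac{\tanh\beta_\theta}{\beta_\theta},\qquad\text{where }\ \sinh\beta_\theta=\frac\sigma\tau\sqrt{1-\theta}.\tag{1}$$
If the best test needs $N$ observations to detect a small separation, then the direct kernel test needs $N^{\kappa_{1/2}/\kappa_0+o(1)}$, and $\kappa_{1/2}/\kappa_0>1$. The usual deconvolution test needs at least $N^{\sigma^2\kappa_{1/2}+o(1)}$, which is more. Higher criticism, which is direct and has no bandwidth, needs only $N^{1+o(1)}$.

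Several ingredients have precedents. Meister (2007) used analyticity of the characteristic function to deconvolve compactly supported densities. Batenkov, Demanet, and Mhaskar (2019) studied optimal extrapolation of entire functions seen through a decaying window. Hermite perturbations and Mehler's formula appear in the lower bounds of Kim (2014) and Polyanskiy and Wu (2021). Jung and Gao (2026) showed that the Hellinger and total variation distances between normal mixtures agree up to a power $1+o(1)$ when both mixing laws have bounded support. These extrapolation and comparison results constrain the unknown a priori. In our problem $f$ may have no moments, and its characteristic function need not be analytic. The main technical step is to show that positivity of $f$ can replace such a constraint without changing the constants (1).

Section 2 introduces the tests and the criterion used to compare them. The results are stated in Section 3 and proved in Section 4.

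## 2. Setting and testing procedures

Write $\Phi_f(t)=\int e^{itx}f(x)\,dx$, let $\|\cdot\|$ be the $L^2(\mathbb R)$ norm, and set
$$\|f\|_h^2=\frac1{2\pi}\int|\Phi_f(t)|^2h(|t|)^2\,dt .$$
Let $\mathcal E(h,L)$ be the set of probability densities with $\|f\|_h^2<L$. Unless otherwise stated, either $h(t)=t^s$ with $s>0$, or $h(t)=\exp(\alpha t^r)$ with $\alpha>0$ and $0<r<2$.

**Assumption A.** *The density $f_0$ is continuous and positive, $L_0:=\|f_0\|_h^2<L$, and $\log f_0(x)\sim-x^2/(2\tau^2)$ as $|x|\to\infty$, for some $0<\tau<\infty$.*

For $\kappa>0$, define
$$T_n(\kappa)=\sqrt{\kappa\log n},\qquad \rho_n(\kappa)=\frac{\sqrt{L-L_0}}{h(T_n(\kappa))},$$
$$\mathcal H_n(\kappa)=\{f\in\mathcal E(h,L):\ \|f-f_0\|\ge\rho_n(\kappa)\}.$$
Fix a level $\xi\in(0,1)$. A sequence of tests $\Delta_n$ *detects* $\kappa$ if $\inf_{f\in\mathcal H_n(\kappa)}P_f(\Delta_n=1)\to1$. It *misses* $\kappa$ if the upper limit of this infimum is at most $\xi$. It has *resolution* $\kappa^\star$ if it detects every $\kappa<\kappa^\star$ and misses every $\kappa>\kappa^\star$.

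The resolution is a sample size exponent. Let $N(\rho)$ be the sample size from which the test has a prescribed power in $(\xi,1)$ against all $f\in\mathcal E(h,L)$ with $\|f-f_0\|\ge\rho$. The definition gives
$$\log N(\rho)\sim\frac1{\kappa^\star}\Big[h^{-1}\big(\sqrt{L-L_0}/\rho\big)\Big]^2\qquad\text{as }\rho\to0.\tag{2}$$
On a Sobolev ball it also gives the exact separation radius $\sqrt{L-L_0}\,(\kappa^\star\log n)^{-s/2}$.

Let $p=f*g$ and $p_0=f_0*g$, with distribution functions $F$ and $F_0$. Let $\hat F_n$ be the empirical distribution function of the $Y_i$, and put $w=F_0(1-F_0)$ and $v=\sigma^2+\tau^2$. Assumption A places $f_0$ between multiples of two normal densities with variances arbitrarily close to $\tau^2$. Hence $p_0(y)$ and $w(y)$ are both of the form $\exp\{-(1+o(1))y^2/(2v)\}$.

Four of our tests use a statistic
$$S_n=\sqrt n\,\|(\hat F_n-F_0)W\|_{L^q(\mathbb R)},\qquad W(y)=\exp\{(\theta+o(1))y^2/(2v)\}\ \text{ as }|y|\to\infty,\tag{3}$$
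and reject when it exceeds its null $(1-\xi)$-quantile. They are listed in Table 1.

*Table 1. Direct tests based on the empirical distribution function.*

| Test | $W$ | $q$ | $\theta$ |
|---|---|---|---|
| Cramér–von Mises (CvM) | $\sqrt{p_0}$ | $2$ | $-1/2$ |
| Kolmogorov–Smirnov (KS) | $1$ | $\infty$ | $0$ |
| Anderson–Darling (AD) | $\sqrt{p_0/w}$ | $2$ | $0$ |
| Higher criticism (HC) | $1/\sqrt w$ | $\infty$ | $1/2$ |

All four statistics are distribution-free under the null. The first three have continuous limit laws (Anderson and Darling 1952). The last is a two-sided form of the statistic of Donoho and Jin (2004), and its quantiles are $O(\sqrt{\log\log n})$ (Jaeschke 1979).

We also consider kernel statistics. For an even, bounded and integrable weight $m\ge0$, let
$$U_n(m)=\frac1{2\pi n(n-1)}\sum_{j\ne k}\int m(t)\big(e^{itY_j}-\Phi_{p_0}(t)\big)\overline{\big(e^{itY_k}-\Phi_{p_0}(t)\big)}\,dt .$$
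Hoeffding's decomposition, Plancherel's identity and the bound $\|p\|_\infty\le\|g\|_\infty$ give, for every density $f$,
$$E_fU_n(m)=\frac1{2\pi}\int m|\Phi_{p-p_0}|^2,\qquad \operatorname{Var}_fU_n(m)\le C_\sigma\Big(\frac1n\int m^2|\Phi_{p-p_0}|^2+\frac{\|m\|^2}{n^2}\Big).\tag{4}$$
Fix any $C_\xi\ge(2C_\sigma/\xi)^{1/2}$. Rejecting when $|U_n(m)|>C_\xi\|m\|/n$ then gives a test of level at most $\xi$. The *direct kernel test* is this test with $m=\mathbf 1\{|t|\le\sqrt{\log n}/\sigma\}$. The *deconvolution kernel statistic* corresponds to $m=e^{\sigma^2t^2}\mathbf 1\{|t|\le\Omega_n\}$, where $1/\Omega_n$ is the bandwidth. Up to centring, these are the two statistics compared by Loubes and Marteau (2013), with the sinc kernel.

## 3. Comparison of the procedures

### 3.1. *Exact performance of direct tests*

**Theorem 3.1.** *Suppose that Assumption A holds.*

1. *Every sequence of level-$\xi$ tests misses every $\kappa>\kappa_{1/2}$. The HC test has resolution $\kappa_{1/2}$.*
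2. *The direct kernel, KS and AD tests have resolution $\kappa_0$.*
3. *The CvM test has resolution $\kappa_{-1/2}$.*

The function $\tanh\beta/\beta$ is strictly decreasing and exceeds $1/\cosh\beta$. Also $\cosh\beta_{-1/2}<1+\sigma^2/\tau^2$. Therefore, for all $\sigma$ and $\tau$,
$$\sigma^{-2}<\kappa_{-1/2}<\kappa_0<\kappa_{1/2}.$$
All five tests thus detect perturbations at frequencies beyond $\sqrt{\log n}/\sigma$, where the deconvolved empirical characteristic function has diverging variance.

The following lemma explains this. We denote by $\varphi_k(z)=(2^kk!\sqrt\pi)^{-1/2}H_k(z)e^{-z^2/2}$ the Hermite functions.

**Lemma 3.2.** *Let $b,\delta\in(0,1)$, and let $\mu_0$ be a probability measure with $\int e^{bz^2/2}d\mu_0<\infty$. There is $\eta=\eta(b,\delta)>0$ such that the following holds for all large $K$. Every probability measure $\mu$ with*
$$\max_{k\le K}\Big|\int\varphi_k(z)e^{bz^2/2}\,d(\mu-\mu_0)(z)\Big|\le e^{-\delta K}\tag{5}$$
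*satisfies $|\Phi_\mu(t)-\Phi_{\mu_0}(t)|\le e^{-\eta K}$ whenever $t^2\le2(1-\delta)K$.*

Nothing is assumed about the tails of $\mu$. A test with exponent $\theta$ controls about $\log n/(2\beta_\theta)$ integrals of the form (5), and the lemma converts this number into a range of frequencies.

### 3.2. *Limitations of kernel tests*

Reweighting the frequencies does not close the gap between $\kappa_0$ and $\kappa_{1/2}$, and the usual deconvolution widens it.

**Theorem 3.3.** *Suppose that Assumption A holds, and consider a test that rejects when $|U_n(m_n)|>t_n^2$.*

1. *If $t_n^2\ge C_\xi\|m_n\|/n$, the test misses every $\kappa>\kappa_0$, whatever the weights $m_n$.*
2. *Let $m_n=e^{\sigma^2t^2}\mathbf 1\{|t|\le\Omega_n\}$. Suppose that $\Omega_n\to\infty$, $t_n\to0$, $t_n=n^{-o(1)}$ and $e^{\sigma^2\Omega_n^2}=O(nt_n^2)$. Then the test misses every $\kappa>\sigma^{-2}$.*

The bandwidths and thresholds of Butucea (2007) for our classes satisfy the conditions of part 2. Table 2 translates both theorems into sample sizes by means of (2).

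*Table 2. If the best test needs $N$ observations, the listed test needs $N^{E+o(1)}$.*

| Test | $E$ | $\sigma=\tau/2$ | $\sigma=\tau$ | $\sigma=2\tau$ |
|---|---|---|---|---|
| HC | $1$ | 1 | 1 | 1 |
| Direct kernel, KS, AD | $\kappa_{1/2}/\kappa_0$ | 1.03 | 1.09 | 1.15 |
| CvM | $\kappa_{1/2}/\kappa_{-1/2}$ | 1.07 | 1.17 | 1.25 |
| Usual deconvolution test (lower bound) | $\sigma^2\kappa_{1/2}$ | 1.20 | 1.75 | 3.56 |

On supersmooth balls, the loss affects the rate itself.

**Corollary 3.4.** *Let $\kappa_0<\kappa<\kappa'<\kappa_{1/2}$ and $h(t)=\exp(\alpha t^r)$. Suppose that either $r<2$, or $r=2$ and $\alpha$ is below a positive constant depending on $(\kappa,\kappa',\sigma,\tau)$. Under Assumption A, the following hold.*

1. *For alternatives in $\mathcal E(h,L)$ separated in $\|(f-f_0)*g\|$, the minimax rate is $n^{-1/2}(\log n)^{1/8}$, and the direct kernel test attains it.*
2. *For alternatives separated in $\|f-f_0\|$, this test is not rate optimal. It misses $\kappa$, while HC detects $\kappa'$, and $\rho_n(\kappa)/\rho_n(\kappa')\to\infty$. For $r=2$, this ratio equals $n^{\alpha(\kappa'-\kappa)}$.*

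Theorem 3.1 of Loubes and Marteau (2013) is stated without a tail condition, although the lower bounds it relies on contain one. The corollary shows that some such condition is needed. At the level of sample size exponents, it is enough that the tails be heavier than every Gaussian.

**Proposition 3.5.** *In Assumption A, replace the tail condition by $\log f_0(x)=o(x^2)$. Then every sequence of level-$\xi$ tests misses every $\kappa>\sigma^{-2}$, and the direct kernel test has resolution $\sigma^{-2}$.*

### 3.3. *Conclusion*

For normal errors and a benchmark with Gaussian tails, the optimal sample size exponent can be reached without inverting the convolution. The choice of direct test matters, though. Part of the information on high frequencies of $f$ lies in the tails of the observations, where the null variance is small. HC standardises by this variance, whereas the other tests studied here do not and lose a power of the sample size. Our results do not identify the factors $N^{o(1)}$, and they do not cover benchmarks with tails lighter than every Gaussian.

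## 4. Proofs

The letters $C$ and $\eta$ denote positive constants that may change between occurrences. They never depend on $n$, $k$, $K$ or the alternative.

### 4.1. *Hermite functions*

We use the following classical facts (see Szegő 1975, Section 5.5 and Theorems 8.22.6 and 8.22.9). The $\varphi_k$ form an orthonormal basis of $L^2(\mathbb R)$, they satisfy Cramér's bound $|\varphi_k|\le1$, and
$$-\varphi_k''+z^2\varphi_k=(2k+1)\varphi_k,\qquad \varphi_k'=\sqrt{k/2}\,\varphi_{k-1}-\sqrt{(k+1)/2}\,\varphi_{k+1}.\tag{6}$$
Mehler's formula states that, for $\beta>0$,
$$\sum_{k\ge0}e^{-k\beta}\varphi_k(z)\varphi_k(z')=\frac1{\sqrt{\pi(1-e^{-2\beta})}}\exp\Big(-\frac{z^2+z'^2}{2\tanh\beta}+\frac{zz'}{\sinh\beta}\Big).\tag{7}$$
Taking $z=z'$ and $\beta=2\gamma$ gives
$$|\varphi_k(z)|\le C_\gamma\, e^{k\gamma}e^{-z^2\tanh(\gamma)/2}\qquad(\gamma>0).\tag{8}$$
Finally, for $k\ge1$ and every $z$,
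$$k^{1/4}|\varphi_k(z)|\le C(1+|z|)^{1/2},\qquad k^{1/4}\varphi_k(z)-\frac{2^{1/4}}{\sqrt\pi}\cos\Big(\sqrt{2k+1}\,z-\frac{k\pi}2\Big)\xrightarrow[k\to\infty]{}0.\tag{9}$$
The inequality follows from the Plancherel–Rotach formula when $|z|\le\sqrt k$, and from $|\varphi_k|\le1$ otherwise.

Let $V_K$ be the complex span of $\varphi_0,\dots,\varphi_K$. It consists of the polynomials of degree at most $K$ multiplied by $e^{-z^2/2}$.

**Lemma 4.1.** *Let $b>0$, $\delta\in(0,1)$ and $d_k(t)=\int e^{itz-bz^2/2}\varphi_k(z)\,dz$. There are $C,\eta>0$, depending only on $(b,\delta)$, such that*
$$|d_k(t)|\le Ce^{-\eta k}\ \text{ if }t^2\le2(1-\delta)k,\qquad |d_k(t)|\le Ce^{-\eta t^2}\ \text{ if }t^2\ge2(1+\delta)k.$$

*Proof.* Integrate (7) against $e^{it(z-z')-b(z^2+z'^2)/2}$, using the variables $z-z'$ and $z+z'$. With $\lambda=e^{-\beta}$, this gives
$$\sum_{k\ge0}\lambda^k|d_k(t)|^2=\frac{2\sqrt\pi}{\sqrt{(1+b)^2-\lambda^2(1-b)^2}}\exp\Big(\frac{(\lambda-1)t^2}{1+b+\lambda(1-b)}\Big).$$
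The right side is holomorphic for $|\lambda|<(1+b)/|1-b|$, so the identity holds in this whole disc, whose radius exceeds one. Taking $\lambda=e^{\pm u}$ with $u>0$ small yields
$$|d_k(t)|^2\le C\exp\{\mp u(k-t^2/2)+Cu^2t^2\}.$$
Both bounds follow by fixing $u$ small enough. ∎

The next lemma bounds Hermite functions by a single nonnegative element of $V_{2N}$. It is what allows us to use positivity, in the spirit of the Chebyshev–Markov–Stieltjes inequalities.

**Lemma 4.2.** *Let $\delta\in(0,1)$ and $M_N(z)=\sum_{i\le N}\varphi_i(z/\sqrt2)^2$. For all large $N$,*
$$A(z):=\max_{k\le2(1-\delta)N}|\varphi_k(z)|\le2M_N(z)\qquad\text{for all }z\in\mathbb R.$$

*Proof.* Runge's addition formula for Hermite polynomials, which follows from their generating function, reads
$$\varphi_k(z)=\pi^{1/4}\sum_{i=0}^k\Big[2^{-k}\binom ki\Big]^{1/2}\varphi_i(z/\sqrt2)\,\varphi_{k-i}(z/\sqrt2).$$
Let $k\le2(1-\delta)N$. By the Cauchy–Schwarz inequality, the terms with $\max(i,k-i)\le N$ contribute at most $\pi^{1/4}M_N(z)$.

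In each remaining term $|i-k/2|\ge\delta N$, so $2^{-k}\binom ki\le e^{-\delta^2N}$ by Hoeffding's inequality. The product $\varphi_i(z/\sqrt2)\varphi_{k-i}(z/\sqrt2)$ lies in $V_k$ and has norm at most $2^{1/4}$. It is therefore bounded by $2^{1/4}\sqrt{k+1}\,A(z)$. Consequently
$$A(z)\le\pi^{1/4}M_N(z)+CN^{3/2}e^{-\delta^2N/2}A(z).$$
Since $\pi^{1/4}<2$, the claim follows for large $N$. ∎

### 4.2. *Proof of Lemma 3.2*

Define the positive measure $d\Lambda=e^{bz^2/2}d(\mu+\mu_0)$. Since $b<1$, every $\varphi_k$ is $\Lambda$-integrable. By (5) and the assumption on $\mu_0$, we have $|\int\varphi_k\,d\Lambda|\le C$ for $k\le K$.

Take $N=\lfloor K/2\rfloor$. Then $M_N\in V_K$ and $\|M_N\|\le CK$, so $\int M_N\,d\Lambda\le CK^{3/2}$. Lemma 4.2, applied with $\delta/8$, now gives
$$\int|Q|\,d\Lambda\le CK^2\|Q\|\qquad\text{for all }Q\in V_{\lfloor(1-\delta/4)K\rfloor}.\tag{10}$$

Fix $t$ with $t^2\le2(1-\delta)K$ and put $G(z)=e^{itz-bz^2/2}$. Let $S$ be the orthogonal projection of $G$ onto $V_J$, where $J=\lfloor(1-\delta/2)K\rfloor$. For $k>J$ we have $t^2\le2(1-\delta/2)k$. By Lemma 4.1, there is $\eta_1=\eta_1(b,\delta)>0$ such that, for large $K$,
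$$\|G-S\|+\|G-S\|_\infty\le e^{-\eta_1K}.$$
Choose $\zeta\in(0,1)$ with $b\zeta^2\le\eta_1$, and put $B=\zeta\sqrt K$. Then
$$\int_{|z|\le B}|G-S|\,d\Lambda\le2e^{-\eta_1K/2}.\tag{11}$$

To control $S$ outside $[-B,B]$, choose $\gamma>0$ such that
$$\gamma\le\delta/4,\qquad\gamma\le b\zeta^2/2,\qquad\gamma\log(3/\zeta)\le\eta_1/2.$$
Put $j=\lfloor\gamma K\rfloor$ and $Q(z)=(z/B)^jS(z)$, so that (10) applies to $Q$. By (6), $\|zQ\|^2\le(2K+1)\|Q\|^2$. Hence at most one third of $\|Q\|^2$ comes from $|z|>3\sqrt K$. Moreover,
$$\sup_z|z/B|^je^{-bz^2/4}=\Big(\frac{2j}{ebB^2}\Big)^{j/2}\le e^{-j/2}.$$
Writing $S=G-(G-S)$ on $|z|\le3\sqrt K$, we obtain
$$\|Q\|\le2\|(z/B)^jG\|+2(3/\zeta)^j\|G-S\|\le Ce^{-j/2}+2e^{-\eta_1K/2}.$$
Therefore (10) yields
$$\int_{|z|>B}|S|\,d\Lambda\le\int|Q|\,d\Lambda\le e^{-\eta K}.\tag{12}$$

By (5), we also have $|\int Se^{bz^2/2}d(\mu-\mu_0)|\le\sqrt{K+1}\,\|G\|e^{-\delta K}$. Together with (11) and (12), this shows that
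$$\Big|\int_{|z|\le B}e^{itz}\,d(\mu-\mu_0)(z)\Big|\le e^{-\eta K}.\tag{13}$$
Markov's inequality gives $\mu_0(|z|>B)\le Ce^{-b\zeta^2K/2}$. Both measures have total mass one, so (13) at $t=0$ shows that $\mu(|z|>B)$ is exponentially small as well. We may thus remove the restriction $|z|\le B$ in (13). ∎

### 4.3. *Proof of Theorem 3.1*

We use two properties of the smoothness classes. First, for $0<\kappa<\kappa'$,
$$h(T_n(\kappa))=n^{o(1)},\qquad\liminf_n\frac{h(T_n(\kappa'))}{h(T_n(\kappa))}>1.\tag{14}$$
Second, if $\|\nu_n\|\to0$ and $\|\nu_n\|_h$ is bounded, then
$$\|f_0+\nu_n\|_h^2=L_0+\|\nu_n\|_h^2+o(1).\tag{15}$$
Indeed, the cross term tends to zero on each bounded frequency interval. Outside a large interval it is uniformly small, by the Cauchy–Schwarz inequality.

#### 4.3.1. *Diagonalisation of the weighted convolution*

Call $(a,c)$ *admissible* if $a>0$ and $c<a/(1+a\sigma^2)$. For such a pair, define positive numbers $\beta,\omega,\tilde\omega$ by
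$$\cosh^2\beta=(1+a\sigma^2)(1-c\sigma^2),\qquad\omega=(\sigma^{-2}+a)\tanh\beta,\qquad\tilde\omega=(\sigma^{-2}-c)\tanh\beta.$$
The ratio $\omega/\beta$ is continuous in $(a,c)$, and it equals $\kappa_\theta$ at $(a,c)=(\tau^{-2},\theta/v)$.

Put $u_k(x)=\varphi_k(\sqrt\omega\,x)$ and $\tilde u_k(y)=\varphi_k(\sqrt{\tilde\omega}\,y)$. Since $\sqrt{\omega\tilde\omega}=\sigma^{-2}\sinh\beta$, formula (7) becomes
$$e^{-ax^2/2}g(y-x)e^{cy^2/2}=C\sum_{k\ge0}e^{-k\beta}u_k(x)\tilde u_k(y).$$
Define $\psi_k(y)=\tilde u_k(y)e^{cy^2/2}$. By orthogonality, there are $C_1,C_2>0$ independent of $k$ such that
$$(\psi_k*g)(x)=C_1e^{-k\beta}u_k(x)e^{ax^2/2},\tag{16}$$
$$\int u_k(x)e^{-ax^2/2}g(y-x)\,dx=C_2e^{-k\beta}\tilde u_k(y)e^{-cy^2/2}.\tag{17}$$

#### 4.3.2. *Upper bounds for the second kind error*

Fix $\theta\in\{-1/2,0,1/2\}$ and $\kappa<\kappa'<\kappa_\theta$. By continuity, we can choose an admissible pair and $\delta>0$ with
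$$a<\tau^{-2},\qquad c<\frac\theta v,\qquad c\le\frac a{2(1+a\sigma^2)},\qquad(1-4\delta)\frac\omega\beta>\kappa'.$$
Let $K=\lfloor(1-4\delta)\log n/(2\beta)\rfloor$. For $k\le K$, (6) gives
$$|\psi_k'(y)|\le C(\sqrt K+|y|)e^{cy^2/2}.\tag{18}$$
Moreover, $\tilde\omega\tanh\beta=a/(1+a\sigma^2)-c\ge c$. Hence (6) and (8), with $\gamma=\beta/(1-4\delta)>\beta$, give
$$|\psi_k(y)|+|\psi_k'(y)|\le C\sqrt{Kn}\,e^{-\eta y^2}.\tag{19}$$
In particular, the right side of (16) is bounded for $k=1$, which forces $a<\omega$.

We claim that, for large $n$,
$$\max_{k\le K}\Big|\int\psi_k\,(p-p_0)\Big|\ge n^{-1/2+\delta}\qquad\text{for all }f\in\mathcal H_n(\kappa).\tag{20}$$
Suppose that this fails along a subsequence for some $f_n\in\mathcal H_n(\kappa)$, and put $\nu_n=f_n-f_0$. By (16),
$$\max_{k\le K}\Big|\int u_k(x)e^{ax^2/2}\nu_n(x)\,dx\Big|\le Ce^{K\beta}n^{-1/2+\delta}\le Cn^{-\delta}.$$
For $\delta'>0$ small and $n$ large, we have $Cn^{-\delta}\le e^{-\delta'K}$ and $2(1-\delta')\omega K\ge\kappa'\log n$. Apply Lemma 3.2, with $\delta'$ and $b=a/\omega$, to the laws of $\sqrt\omega X_1$ under $f_n$ and $f_0$. Its moment condition holds because $a<\tau^{-2}$. We get $|\Phi_{\nu_n}(t)|\le n^{-\eta}$ for $|t|\le T_n(\kappa')$, and therefore
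$$\|\nu_n\|^2\le n^{-\eta}+\frac{\|\nu_n\|_h^2}{h(T_n(\kappa'))^2}.\tag{21}$$
Since $\|\nu_n\|_h\le2\sqrt L$, it follows that $\|\nu_n\|\to0$. Then (15) gives $\|\nu_n\|_h^2\le L-L_0+o(1)$. By (14) and (21), $\|\nu_n\|<\rho_n(\kappa)$ for large $n$. This contradiction proves (20).

For each $f\in\mathcal H_n(\kappa)$, let $k$ attain the maximum in (20).

*Case 1: the direct kernel test.* Here $\theta=0$ and $c<0$, so $\|\psi_k\|\le C$. Thus $\|p-p_0\|^2\ge n^{-1+2\delta}/C$. Since $|\Phi_{p-p_0}(t)|\le2e^{-\sigma^2t^2/2}$, (4) gives, for every density $f$,
$$E_fU_n\ge\|p-p_0\|^2-\frac Cn,\qquad\operatorname{Var}_fU_n\le C\Big(\frac{E_fU_n}n+\frac{\sqrt{\log n}}{n^2}\Big).\tag{22}$$
The threshold is of order $(\log n)^{1/4}/n$. By Chebyshev's inequality, the power tends to one uniformly on $\mathcal H_n(\kappa)$.

*Case 2: CvM, KS and AD.* Again $c<0$, so $|\psi_k|\le1$. With probability at least $1-4n^{-2\delta}$,
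$$\Big|\int\psi_k\,d(\hat F_n-F_0)\Big|\ge\tfrac12n^{-1/2+\delta}.$$
By (3), (18) and $c<\theta/v$, the $L^1$ and $L^2$ norms of $\psi_k'/W$ are at most $C\sqrt K$. Integration by parts and Hölder's inequality then bound the left side by $C\sqrt{K/n}\,S_n$. On this event $S_n\ge n^\delta/(C\sqrt K)$, and the test rejects for large $n$.

*Case 3: HC.* Let $D=F-F_0$. For large $n$ there is a point $y$, depending on $f$, such that
$$|D(y)|>n^{\delta/2}\Big(\sqrt{w(y)/n}+1/n\Big).\tag{23}$$
Otherwise (18), (19) and $c<1/(2v)$ would give
$$\Big|\int\psi_k\,(p-p_0)\Big|\le n^{\delta/2}\Big(\frac1{\sqrt n}\int|\psi_k'|\sqrt w+\frac1n\int|\psi_k'|\Big)\le C\sqrt K\,n^{-1/2+\delta/2},$$
contradicting (20). At a point satisfying (23),
$$\operatorname{Var}_f\hat F_n(y)\le\frac{w(y)+|D(y)|}n\le2n^{-\delta/2}D(y)^2.$$
Hence $|\hat F_n(y)-F_0(y)|\ge|D(y)|/2$ with probability at least $1-8n^{-\delta/2}$. On this event $S_n\ge n^{\delta/2}/2$, which exceeds the critical value for large $n$.

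#### 4.3.3. *Construction of the alternatives*

Fix $a>\tau^{-2}$, $\omega>0$ and $0<\kappa_\ast<\kappa$. Let $K=K_n$ be integers with $2\omega K\sim\kappa_\ast\log n$. Define
$$A_K(x)=K^{1/4}\varphi_K(\sqrt\omega\,x)e^{-ax^2/2},\qquad\nu_K=K^{-1/2}A_K',\qquad f_n=f_0+\rho_n(\kappa)\frac{\nu_K}{\|\nu_K\|}.\tag{24}$$
We show that $f_n/f_0\to1$ uniformly and that $f_n\in\mathcal H_n(\kappa)$ for large $n$.

Clearly $\int\nu_K=0$. By (6), (9) and Assumption A,
$$|\nu_K(x)|\le C(1+|x|)^2e^{-ax^2/2}\le Cf_0(x).$$
Put $R=\sqrt{(2K+1)\omega}$. By (9) and dominated convergence,
$$A_K(x)-2^{1/4}\pi^{-1/2}e^{-ax^2/2}\cos(Rx-K\pi/2)\to0\quad\text{in }L^2.$$
So $\int_{|t|>R/2}|\Phi_{A_K}|^2$ stays bounded away from zero, and hence so does $\|\nu_K\|$. Since $\rho_n(\kappa)\to0$, we get $f_n/f_0\to1$ uniformly, and $f_n$ is a density for large $n$.

In the notation of Lemma 4.1, with $b=a/\omega$,
$$|\Phi_{\nu_K}(t)|=K^{-1/4}\omega^{-1/2}|t|\,|d_K(t/\sqrt\omega)|.\tag{25}$$
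Choose $\kappa''\in(\kappa_\ast,\kappa)$. Lemma 4.1 bounds (25) by $C|t|e^{-\eta t^2}$ for $|t|\ge T_n(\kappa'')$. Thus
$$\|\nu_K\|_h^2\le h(T_n(\kappa''))^2\|\nu_K\|^2+o(1).\tag{26}$$
By (14), $\limsup\|f_n-f_0\|_h^2<L-L_0$. Now (15) gives $f_n\in\mathcal E(h,L)$ for large $n$, and $\|f_n-f_0\|=\rho_n(\kappa)$ by construction.

#### 4.3.4. *Power against these alternatives*

Fix $\theta\in\{-1/2,0,1/2\}$ and $\kappa>\kappa_\theta$. Choose an admissible pair and $\delta>0$ with
$$a>\tau^{-2},\qquad c>\theta/v,\qquad\kappa_\ast:=(1+4\delta)\omega/\beta<\kappa.$$
Use (24) with $K=\lceil(1+4\delta)\log n/(2\beta)\rceil$. Let $p_n=f_n*g$, with distribution function $F_n$. Then $F_n-F_0$ is a bounded multiple of $K^{-1/2}A_K*g$. Since $e^{-K\beta}\le n^{-1/2-2\delta}$, (17) and (6) yield
$$|F_n(y)-F_0(y)|+|p_n(y)-p_0(y)|\le Cn^{-1/2-\delta}(1+|y|)e^{-cy^2/2}.\tag{27}$$

*Case 1: arbitrary tests.* Take $\theta=1/2$. As $c>1/(2v)$, (27) gives $\int(p_n-p_0)^2/p_0=o(1/n)$. The total variation distance between the laws of the sample under $f_n$ and $f_0$ therefore tends to zero. Every sequence of level-$\xi$ tests misses $\kappa$.

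*Case 2: kernel tests.* Take $\theta=0$. As $c>0$, (27) gives $\|\Phi_{p_n-p_0}\|_\infty+\|\Phi_{p_n-p_0}\|=o(n^{-1/2})$. By (4) and the Cauchy–Schwarz inequality, uniformly in $m$,
$$E_{f_n}\big[U_n(m)^2\big]\le(C_\sigma+o(1))\frac{\|m\|^2}{n^2}.\tag{28}$$
Hence $P_{f_n}(|U_n(m)|>C_\xi\|m\|/n)\le\xi$ for large $n$.

*Case 3: CvM, KS and AD.* Take $\theta$ from Table 1. By (3) and (27), $\sqrt n\,\|(F_n-F_0)W\|_{L^q}\to0$. Since $f_n/f_0\to1$ uniformly, so do $p_n/p_0$, $F_n/F_0$ and $(1-F_n)/(1-F_0)$. It follows that
$$S_n\le(1+o(1))S_n^\circ+o(1),$$
where the $o(1)$ terms are deterministic and $S_n^\circ$ is the same statistic computed with $F_n$ as the null. Under $f_n$, the variable $S_n^\circ$ has the null distribution of $S_n$. This distribution has a continuous limit, so the rejection probability is at most $\xi+o(1)$.

This completes the proof of Theorem 3.1. ∎

### 4.4. *Proof of Theorem 3.3*

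Part 1 follows from (28) and Markov's inequality.

For part 2, let $\sigma^{-2}<\kappa_\ast<\kappa$, and use (24) with $\omega=1$. The assumptions imply $\Omega_n^2\le\sigma^{-2}\log n$ for large $n$. By (25) and the first bound of Lemma 4.1,
$$E_{f_n}U_n(m_n)=\frac1{2\pi}\int_{|t|\le\Omega_n}|\Phi_{f_n-f_0}|^2=O(n^{-\eta})=o(t_n^2).$$
Also $\|m_n\|_\infty=O(nt_n^2)$, and $\|m_n\|=o(\|m_n\|_\infty)$ because $\Omega_n\to\infty$. By (4), the variance is $o(t_n^4)$. The power against $f_n$ thus tends to zero. ∎

### 4.5. *Proof of Corollary 3.4*

For $r<2$, part 2 follows from Theorem 3.1. The proof of that theorem used $r<2$ only twice. It served to neglect $n^{-\eta}$ against $\rho_n(\kappa)^2$ in (21), and to integrate $t^2e^{-2\eta t^2}h(|t|)^2$ in (26). In both places $\eta$ does not depend on $h$. Both steps therefore remain valid for $r=2$ and $\alpha$ small enough.

In part 1, the upper bound follows from (22) and Chebyshev's inequality. For the lower bound we use the method of Ingster (1993). Fix $a>\tau^{-2}$, and put $\ell=1+a\sigma^2$ and $c=a/\ell>1/v$. The odd functions
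$$\chi_j(x)=\sqrt\ell\,e^{\ell\sigma^2j^2/2}e^{-ax^2/2}\sin(\ell jx)$$
satisfy $(\chi_j*g)(y)=e^{-cy^2/2}\sin(jy)$. They also satisfy $|\chi_j|\le Ce^{Cj^2}f_0$ and $\|\chi_j\|_h\le Ce^{Cj^2}$, provided that $\alpha<1/(2a)$ when $r=2$.

Let $J=\lfloor\delta\sqrt{\log n}\rfloor$ and $b_n^2=\gamma/(n\sqrt J)$, where $\gamma\in(0,1)$. For $\zeta\in\{-1,1\}^J$, define
$$f_\zeta=f_0+b_n\sum_{j=1}^J\zeta_j\chi_j .$$
If $\delta$ is small enough, all these functions belong to $\mathcal E(h,L)$ for large $n$. Restricting the integral to $[-\pi,\pi]$ gives
$$\|(f_\zeta-f_0)*g\|^2\ge\frac{b_n^2J}C=\frac{\gamma\sqrt J}{Cn}.$$
Let $\Gamma_{jk}=b_n^2\int\sin(jy)\sin(ky)\,e^{-cy^2}p_0(y)^{-1}dy$. The $2\pi$-periodisation of $e^{-cy^2}/p_0(y)$ is bounded, so $\Gamma$ has operator norm at most $Cb_n^2$. Put the uniform prior on $\zeta$, and let $\zeta'$ be an independent copy. The second moment of the likelihood ratio under $f_0$ is
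$$E(1+\zeta^\top\Gamma\zeta')^n\le E\,e^{n\zeta^\top\Gamma\zeta'}\le e^{Cn^2b_n^4J}=e^{C\gamma^2}.$$
For small $\gamma$, the minimax sum of the two errors is therefore arbitrarily close to one. The corresponding separation is of order $n^{-1/2}(\log n)^{1/8}$. ∎

### 4.6. *Proof of Proposition 3.5*

Now $f_0$ and $p_0$ are bounded below by a positive multiple of $e^{-\eta x^2}$, for every $\eta>0$. Section 4.3.3 and Case 1 of Section 4.3.4 thus apply to every admissible pair with $c>0$. As $a,c\to0$, we have $\omega/\beta\to\sigma^{-2}$. This proves the first assertion.

Next let $\kappa<\kappa'<\sigma^{-2}$ and $\nu=f-f_0$. Splitting the frequencies as in Lemma 3.2 of Loubes and Marteau (2013) gives
$$\|\nu\|^2\le n^{\sigma^2\kappa'}\|\nu*g\|^2+\frac{\|\nu\|_h^2}{h(T_n(\kappa'))^2}.$$
If $\|\nu*g\|\le n^{-1/2+\delta}$ with $0<2\delta<1-\sigma^2\kappa'$, this implies (21). As before, that is impossible for $f\in\mathcal H_n(\kappa)$ and $n$ large. By (22), the direct kernel test detects $\kappa$. ∎
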